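# Influence Maximization under Normalized Triggering Models: Near-Linear Work Meets Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization seeks $k$ nodes of a network whose activation spreads to the most nodes in expectation. On a network with $n$ nodes and $m$ edges, a $(1-1/e-\varepsilon)$-approximation can now be found in near-linear time. The algorithms that achieve this trace cascades hop by hop, however, and one cascade can take $\Omega(n)$ hops. In the worst case, adding processors or machines does not remove this delay.

This paper presents *SPIM*, a parallel algorithm for *normalized* triggering models, in which every triggering set has expected size at most one. We assume that a triggering set can be sampled in polylogarithmic depth, with work near-linear in its size. This covers the linear threshold model, and the independent cascade model when each node's incoming probabilities sum to at most one, as in the weighted cascade model. For every such network and every $k$, *SPIM* returns a $(1-1/e-\varepsilon)$-approximation with high probability, using $(m+n)\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ work and $\mathrm{poly}(\varepsilon^{-1}\log n)$ depth. For fixed $\varepsilon$ and $\delta>0$, it therefore runs in polylogarithmically many rounds on machines with $n^\delta$ memory each and near-linear memory in total. If incoming probabilities may sum to $1+\gamma$ for a constant $\gamma>0$, the same work and depth bounds would carry over to directed $s$–$t$ reachability, for which they are not known. A main ingredient is a work-efficient, polylogarithmic-depth reachability algorithm for digraphs with polynomially many simple paths.

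## 1. Introduction

Kempe et al. [1] formulated influence maximization as the choice of $k$ seed nodes that maximize the expected size of a random cascade. They showed that a greedy algorithm is $(1-1/e-\varepsilon)$-approximate under the *triggering model*, which includes the *independent cascade (IC)* and *linear threshold (LT)* models. Borgs et al. [2] reduced the problem to maximum coverage over random *reverse reachable (RR) sets*. Building on this, Tang et al. [3] designed *TIM*, which takes $O(k(m+n)\varepsilon^{-2}\log n)$ expected time and handles a billion edges on one machine. Seddighin [4] and Zhang [5] have recently removed the factor $k$.

Tang et al. close their paper by proposing a distributed version of *TIM* for graphs that exceed the memory of one machine. Different RR sets can be assigned to different processors, as existing systems do [6]. But each RR set is still grown by a breadth-first search, and on a distributed graph each hop costs a round of communication. Consider a directed cycle whose edges all have probability one. It is an instance of both models in *TIM*'s experiments, and each search on it takes $n$ hops. To our knowledge, no earlier algorithm for either model combines a constant approximation ratio, near-linear work, and polylogarithmic depth.

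**Our Contributions.** This paper presents *Stock-based Parallel Influence Maximization (SPIM)*, which attains all three. It applies to *normalized* triggering models, where a node is triggered by at most one neighbor in expectation, and it needs a sampler for the triggering sets (Section 2.1). Both models in *TIM*'s experiments qualify, on arbitrary directed graphs. Our results are as follows.

1. For normalized models and any $k$, we obtain a $(1-1/e-\varepsilon)$-approximation with $\tilde O(m)+n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ work and $\mathrm{poly}(\varepsilon^{-1}\log n)$ depth (Theorem 3). Distributed and external-memory algorithms follow (Corollary 1).
2. For the same models, we sample independent RR sets, up to inverse-polynomial statistical error, in polylogarithmic depth. The work is near-linear in $n$ plus the expected output size (Theorem 2).
3. We solve reachability with near-linear work and polylogarithmic depth in every digraph that has polynomially many simple paths (Theorem 1).
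4. We show that if the bound of one is relaxed to $1+\gamma$, any constant approximation is as hard as general directed $s$–$t$ reachability, up to a factor $O(\gamma^{-1}\log n)$ in input size (Theorem 4).

The last result is a reduction, not an unconditional lower bound. Our polylogarithmic factors are large, and we report no experiments.

## 2. Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph without loops. In a triggering model, each node $v$ independently draws a set $T_v$ of in-neighbors from a distribution $\mathcal T(v)$. The seeds are active, and $v$ becomes active once a member of $T_v$ is active. Let $\sigma(S)$ be the expected final number of active nodes for seed set $S$, and let $OPT=\max_{|S|=k}\sigma(S)\ge k$.

**Definition 1 (Normalized Model).** A triggering model is *normalized* if $\mathbb E|T_v|\le 1$ for every $v$.

Under LT, $T_v$ has at most one member, so LT is normalized. Under IC, each in-neighbor joins $T_v$ independently, so IC is normalized when each node's incoming probabilities sum to at most one. The *weighted cascade (WC)* model, which uses the probability $1/\mathrm{indegree}(v)$, is the standard example.

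We use a randomized CRCW PRAM with unit-cost arithmetic on probabilities. *Work* is the total number of operations, and *depth* is the parallel time. The notation $\tilde O(\cdot)$ hides polylogarithmic factors. We use sorting, prefix sums, pointer jumping, and undirected connectivity [7], each of which has near-linear work and polylogarithmic depth. We assume that $n$ exceeds a suitable constant.

**Sampling assumption.** After preprocessing with $\tilde O(m+n)$ work and $\tilde O(1)$ depth, a set $T\sim\mathcal T(v)$ can be drawn with $\tilde O(1+|T|)$ work and $\tilde O(1)$ depth.

For LT, binary search on prefix sums suffices. For IC, build a balanced binary tree over the in-edges of $v$, and store for each subtree the probability that none of its edges is chosen. Then sample from the root down, entering only the subtrees that contain a chosen edge.

### 2.2 Tang et al.'s Method

A *live graph* has an arc $v\to u$ for every $u\in T_v$, so its arcs point against the flow of influence. The RR set of a root $r$ is the set of nodes reachable from $r$ in a random live graph. If $r$ is uniform, then a set $S$ meets, or *covers*, this RR set with probability $\sigma(S)/n$ [2, 3]. *TIM* samples $\theta$ such sets and covers them greedily. We use its sample bound in the following form, which is Lemma 3 of [3] together with a union bound. Section 4.2 of [3] extends it to triggering models.

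**Lemma 1.** For every constant $c$ and $\xi\in(0,1/2]$, there is an explicit $\lambda=O(nk\xi^{-2}\log n)$ with the following property. Draw $\theta\ge\lambda/OPT$ independent RR sets with uniform roots, and let $F(S)$ be the fraction that $S$ covers. With probability at least $1-n^{-c}$, every size-$k$ set $S$ satisfies $|nF(S)-\sigma(S)|\le\xi\cdot OPT$.

Let $P(v,u)=\Pr[u\in T_v]$. The *weight* of a walk is the product of $P$ over its steps. In a normalized model the rows of $P$ sum to at most one, which has two consequences.

- **(P1)** From any node, the walks of a given length have total weight at most one. So does any family of walks from that node in which none is a prefix of another.
- **(P2)** A live graph has at most $n^2$ simple paths in expectation. Indeed, a simple path is present with probability equal to its weight, and there are $n$ starting nodes and $n$ lengths.

## 3. Proposed Solution

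*SPIM* has two phases.

1. **Sampling.** Nodes prepare *stocks* of partial RR sets, which are merged into larger and larger ones.
2. **Node Selection.** A parallel greedy procedure chooses seeds that cover the resulting sets.

The first phase faces three difficulties. Pieces prepared independently may disagree about a shared node (Section 3.1). Resolving the disagreement leaves a directed reachability problem (Section 3.2). Finally, we do not know how many pieces each node must prepare (Section 3.3).

Sections 3.1 and 3.3 consider fixed roots $r_1,\dots,r_\theta$ and a size limit $\tau\ge1$. Table 1 lists the parameters. There, $c\ge 1$ is any desired constant, and $c_1$ is a sufficiently large constant depending on $c$. All proofs are in the appendix.

| Notation | Description |
|---|---|
| $N$ | $n+\theta$ |
| $J$ | $\lceil(c+2)\log_2N\rceil$, the number of levels |
| $h$ | $\lceil c_1\log_2N\rceil$, the limit on waves in one merge |
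| $\alpha$ | $Jh^2+2$ |
| $\eta$ | $1/(20J)$, the growth rate of a stock |
| $L$ | $\lceil c_1\eta^{-2}\ln N\rceil$, the base size of a stock |
| $\beta$ | $N^{c_1}$ |

**Table 1: Frequently used notations.**

### 3.1 Patch Construction

Give each node an independent *level*, with $\Pr[\mathrm{lev}(v)\ge j]=2^{-j}$ for $j=0,1,\dots$

**Definition 2 (Patch).** A *$j$-patch at $z$* is the result of searching a random live graph from $z$, expanding only $z$ and the nodes of level below $j$. The expanded nodes are *inner*, and the patch records their triggering sets. The other nodes reached are its *exits*.

A $0$-patch is a single triggering set. If all levels are below $J$, a $J$-patch is a complete RR set. A node $y$ of level $j$ keeps a stock of independent $j$-patches at $y$. Algorithm 1 uses these stocks to turn a $j$-patch into a $(j+1)$-patch.

**Algorithm 1: Upgrade** (a $j$-patch $Q_0$ at $z$)

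1. Let wave $0$ consist of $Q_0$, and mark $z$ as served.
2. While the latest wave has unserved exits of level exactly $j$, form the next wave: for each such exit $y$, take one unused patch from the stock of $y$, and mark $y$ as served.
3. Order the patches by wave, and then by starting node. Give each node its triggering set from the first patch in which it is inner. Call the resulting digraph the *overlay*.
4. Return the part of the overlay that is reachable from $z$.

**Example 1.** Suppose that two patches both expand a node $v$ that always picks exactly one neighbor. The first has $T_v=\{x\}$ and the second has $T_v=\{y\}$. No live graph contains both arcs. Line 3 keeps $v\to x$. Line 4 then removes $y$, and everything behind it, unless another route leads there. ∎

**Lemma 2.** Suppose that $Q_0$ and the stocked patches are independent and distributed as in Definition 2. Then the overlay can be coupled as a subgraph of a random live graph. The output is distributed as a $(j+1)$-patch at $z$, and it contains $Q_0$.

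To bound the cost, we trace each triggering set back through the merges that used it. An *$i$-leg* is a simple path with at least one arc, whose last node has level $i$ and whose interior nodes have levels below $i$. A walk is *$j$-admissible* if it consists of zero or more $(j-1)$-legs, then zero or more $(j-2)$-legs, and so on down to $0$-legs, and all these legs end at distinct nodes. Let $B_j(x)$ be the total weight of the $j$-admissible walks from $x$, counting the empty walk with weight one.

**Lemma 3.** With probability at least $1-N^{-c}/2$, the levels are *good*, in the following sense.

- (a) All levels are below $J$.
- (b) For all $x$ and $j<J$, upgrading a $j$-patch at $x$ needs more than $h$ waves with probability at most $2^{-h/2}$.
- (c) For all $x$ and $j\le J$, we have $B_j(x)\le\alpha2^j$.

### 3.2 Pruning

Line 4 of Algorithm 1 is a directed reachability computation, and the overlay may have long paths and many cycles. By (P2) and Lemma 2, however, it has few simple paths. This turns out to be enough.

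In this subsection, $H$ is a digraph without loops, and $|H|$ is its number of vertices plus arcs. Parallel arcs are allowed. *Paths* and *cycles* are simple, parallel arcs give different paths, and a single vertex counts as a path. We are given a bound $K\ge2$ on the number of paths, so that $|H|\le K$. Put $\kappa=\lceil\log_2K\rceil$. A procedure is *efficient* if it has $|H|\cdot\mathrm{poly}(\kappa)$ work and $\mathrm{poly}(\kappa)$ depth, and if its error probability can be made at most $K^{-a}$ for any constant $a$. A *cluster* is a set of at least two vertices that induces a strongly connected subgraph.

**Lemma 4.** One can efficiently find the set $A$ of vertices from which no cycle is reachable. Given vertex labels, one can also find for each $v\in A$ the smallest label reachable from $v$.

**Lemma 5.** Suppose that $H-F$ is acyclic and $1\le D\le\mathrm{poly}(\kappa)$. One can efficiently find disjoint clusters such that every cycle with at most $D$ vertices in $F$ lies inside one of them.

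**Lemma 6.** One can efficiently find disjoint clusters such that every cycle meets one of them.

Lemma 6 is the central step. Its procedure repeatedly deletes the cycles that have few branching vertices. A cycle that newly becomes eligible must have lost two arcs to the previous round's deletions. Each round therefore certifies twice as many paths as the one before, so there are only $O(\kappa)$ rounds.

**Theorem 1.** In a digraph with at most $K$ paths, the strongly connected components, and the vertices reachable from a given source set, can be computed efficiently.

### 3.3 Stock Estimation

A *producer* is either a node or one of the $\theta$ *requests*. A *job* of node $v$ builds a $\mathrm{lev}(v)$-patch at $v$. A request $q$ has level $J$, and its job builds a $J$-patch at $r_q$. A *plan* $\pi$ assigns a positive real number to each producer. One *pass* executes a plan as follows.

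Each producer $z$ starts $\lfloor\pi(z)\rfloor$ jobs, and one more with probability $\pi(z)-\lfloor\pi(z)\rfloor$. Every job draws a $0$-patch. Then, in step $j=0,\dots,J-1$, the jobs of level $j$ deposit their patches in their nodes' stocks, and the jobs of higher level run Algorithm 1 simultaneously. A request stops and answers *large* as soon as it holds a patch with more than $\tau$ nodes. Otherwise it answers with its final node set. Leftover stock is discarded after the pass.

Line 4 of Algorithm 1 applies Theorem 1 to the disjoint union of the overlays, with $K=N^{c_1}$. We abort if a stock runs out or an upgrade needs more than $h$ waves.

A uniform plan would not work, since the demand may be concentrated on a few nodes. Algorithm 2 learns the demand instead. It brings in the producers slowly, level by level, and lets each stock follow its observed use. The *target* of a node is $L$, and that of a request is $1$.

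**Algorithm 2: SampleRR** ($r_1,\dots,r_\theta$, $\tau$)

1. Draw the levels, and abort if one is at least $J$. Set $\pi(z)=\beta^{-\mathrm{lev}(z)}$ for every producer $z$.
2. Run a pass. Let $U(y)$ be the number of patches requested from node $y$.
3. If the requests have $\pi=1$, return their answers.
4. Update all producers $z$ simultaneously, and go to Line 2.
   - If $\pi(z)$ is below its target, multiply it by $1+\eta$, without exceeding the target.
   - Otherwise, if $z$ is a node and $U(z)>(1-4\eta)\pi(z)$, multiply $\pi(z)$ by $1+\eta$.

There are $O(J\eta^{-1}\log\beta)=O(\log^3N)$ passes.

**Theoretical Analysis.** Fix the levels. Let $M(z,y)$ be the probability that a job of $z$ requests a patch from $y$, when every patch supplied is fresh and correctly distributed. This is zero unless $y$ is a node with $\mathrm{lev}(y)<\mathrm{lev}(z)$, so $M^{J+1}=0$. Define
$$W(z)=1+\sum_yM(z,y)W(y),\qquad \Phi=L\sum_{v\in V}W(v)+\sum_{q=1}^{\theta}W(q).$$
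Thus $W(z)$ is the expected number of jobs that one job of $z$ consumes recursively, itself included. Let $R_q$ denote an RR set of $r_q$, and put
$$\mu=\sum_{q=1}^{\theta}\mathbb E\min\{|R_q|,\tau\}.$$

**Lemma 7.** Good levels have $\Phi\le N^{c+5}$. Moreover, $\mathbb E[\Phi\cdot\mathbf 1_{\rm good}]=\tilde O(n+\mu)$.

**Lemma 8.** Fix good levels. Algorithm 2 can be coupled with independent RR sets $R_1,\dots,R_\theta$ so that the following holds with probability at least $1-N^{-c}/2$. The algorithm does not abort, and every plan satisfies $\sum_z\pi(z)\le2\Phi$. Request $q$ answers $R_q$ if $|R_q|\le\tau$, and *large* otherwise.

**Theorem 2.** Consider a normalized model under the sampling assumption. After preprocessing, Algorithm 2 can be coupled with independent RR sets $R_1,\dots,R_\theta$ so that an event $\mathcal E$ of probability at least $1-N^{-c}$ has these properties.

- On $\mathcal E$, the algorithm has $\tilde O(1)$ depth, returns every $R_q$ of size at most $\tau$, and reports the others as large.
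- $\mathbb E[\mathrm{work}\cdot\mathbf 1_{\mathcal E}]=\tilde O(n+\mu)$.

### 3.4 Node Selection

Let $\xi=\varepsilon/5$ and $k_0=\lfloor\xi k\rfloor$. As in Zhang's algorithm [5], we reserve $k_0$ seeds for random nodes. These will cover all the large RR sets, which therefore need not be completed. Set
$$\tau=\big\lceil(n/k_0)\ln(\theta n^c)\big\rceil\ \text{ if }k_0\ge1,\qquad \tau=n\ \text{ if }k_0=0. \tag{1}$$
The next lemma adapts the lower bound $KPT$ of [3] to uniformly chosen seeds.

**Lemma 9.** If $\tau\ge n/k$, an RR set $R$ with a uniform root satisfies $\mathbb E\min\{|R|,\tau\}\le2\tau\cdot OPT/n$.

The other seeds are chosen by adaptive sequencing [8]. We include a proof of the version that we need.

**Lemma 10.** Let $\xi\le0.1$. Consider a family of subsets of $V$ of total size $Y$, of which the best $k$ nodes cover $f^*$. With probability at least $1-n^{-c}$, one can find at most $k-k_0$ nodes that cover at least $(1-1/e-3\xi)f^*$ sets. The depth is $\mathrm{poly}(\xi^{-1}\log(n+Y))$, and the work is $n+Y$ times such a factor.

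### 3.5 Putting It Together

*SPIM* tries in parallel all guesses $x\in\{k,2k,4k,\dots\}$ of $OPT$ with $x\le n$. For each guess it makes $O(\log n)$ independent runs of Algorithm 2, with $\theta=\lceil\lambda/x\rceil$ uniform roots and $\tau$ from Equation 1. A run is stopped if it exceeds a work limit of $\tilde O(n\varepsilon^{-3})$ or the depth bound of Theorem 2.

*SPIM* takes a completed run with the smallest guess, and applies Lemma 10 to the sets that this run returned. It adds $k_0$ independent uniform nodes, and pads the result to $k$ nodes.

**Theorem 3.** Fix a constant $\ell\ge1$. For every normalized triggering model under the sampling assumption, every $k\le n$, and every $\varepsilon\in(0,1/2]$, *SPIM* returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-n^{-\ell}$. Its work is $\tilde O(m)+n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ and its depth is $\mathrm{poly}(\varepsilon^{-1}\log n)$, both in the worst case.

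## 4. Extensions

### 4.1 Graphs That Exceed One Machine

In the *massively parallel computation (MPC)* model, each machine stores, sends, and receives $O(n^\delta)$ words per round, for a constant $\delta>0$. Consider a PRAM algorithm with depth $T$ that uses $X=\mathrm{poly}(n)$ processors and memory cells. It can be simulated in $O(T)$ MPC rounds with $\tilde O(X)$ total memory [9]. It can also be simulated in external memory with $O(T)$ scans and sorts of $O(X)$ records [10]. Applying these simulations to Theorem 3 gives the following.

**Corollary 1.** For fixed $\varepsilon$, $\ell$, and $\delta$, and the models of Theorem 3, the same approximation guarantee can be obtained in $\tilde O(1)$ MPC rounds with $\tilde O(m+n)$ total memory. It can also be obtained in external memory with $\tilde O(1)$ scans and sorts of $\tilde O(m+n)$ records.

### 4.2 Beyond Normalized Models

The WC model meets Definition 1 with equality at every node that has an in-edge. Slightly more branching is already enough to encode an arbitrary digraph.

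**Theorem 4.** Fix $\rho\in(0,1]$ and let $\gamma\in(0,1]$. Deciding $s$–$t$ reachability in a digraph $H$ reduces to one $\rho$-approximate influence maximization with $k=1$, on an IC network in which each node's incoming probabilities sum to at most $1+\gamma$. The network has size $O(\gamma^{-1}|H|\log|H|)$, and it is built with near-linear work and polylogarithmic depth.

Hence extending Theorem 3 to any constant $\gamma>0$ would solve directed $s$–$t$ reachability with near-linear work and polylogarithmic depth. The published near-linear-work algorithms that we know of have polynomial depth: $n^{1/2+o(1)}$ on sparse graphs [11], and $n^{0.136}$ on the densest ones [12].

## 5. Theoretical Comparisons

**Comparison with RR-set algorithms.** The algorithms of [2–5] apply to general IC networks, and they have much smaller overheads than *SPIM*. For small $k$, their searches can take $\Omega(n)$ hops even under LT and WC. On normalized models, *SPIM* matches their best work bound up to $\mathrm{poly}(\varepsilon^{-1}\log n)$ factors and has polylogarithmic depth for fixed $\varepsilon$.

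**Comparison with whole-network sampling.** One could instead sample entire live graphs and process each in parallel. The sample bounds of Sadeh et al. [13] and Spaeh et al. [14] grow linearly with the number of diffusion steps, which can be $n-1$. Spaeh et al. reduce the number of selection rounds to a polylogarithm, but this does not shorten the cascades.

**Comparison with parallel random walks.** Under LT, an RR set is a random walk that stops at its first repeated node. Łącki et al. [15] and Kapralov et al. [16] generate length-$l$ walks in few MPC rounds. The directed bound of [15] contains a space term $n^{1+o(1)}l^{3.5}$, and the bound of [16] contains a term of order at least $ml^4$. Here $l$ can be polynomial in $n$. Under WC, RR sets also branch and merge, so concatenating independent pieces gives the wrong distribution.

## 6. Additional Related Work

Stitching prepared walk segments is an established technique [17, 15]. Kapralov et al. [16] increase the supply of segments gradually from observed use, and Algorithm 2 follows that idea. Random landmarks for parallel reachability go back to Ullman and Yannakakis [18].

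Lemma 4 is a form of tree contraction [19]. Lemma 5 combines Cohen's minimum-rank labels [20], a random-pivot counting argument like Fineman's [21], and the random radii used in roundtrip clustering [22]. We have not seen Lemma 6 or Theorem 1 elsewhere.

Guo et al. [23] introduced the stopping of reverse searches at previously chosen seeds, and gave faster sequential sampling when incoming probabilities have bounded sums. Blelloch et al. [24] gave work-efficient parallel algorithms for explicit coverage instances. Wang et al. [25] study practical parallel influence maximization.

## 7. Conclusion

Under normalized triggering models with efficient samplers, including LT and WC, influence maximization admits a $(1-1/e-\varepsilon)$-approximation with near-linear work and polylogarithmic depth for every fixed $\varepsilon$. For these models, this gives a theoretical answer to the distributed question raised with *TIM*. Relaxing normalization by any constant makes the problem at least as hard as directed reachability. We leave open whether general IC networks can be handled with polylogarithmically many reachability calls on near-linear-size graphs, and whether our overheads can be made practical.

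## Appendix

**Proof of Lemma 2.** Give each node $v$ an infinite stack of independent samples from $\mathcal T(v)$, and let $g$ be the live graph formed by the top items. Generate the patches one at a time, in the order of Line 3, by searches that pop the stack of each inner node. The next node to be expanded depends only on earlier pops. Every pop is therefore a fresh sample, and the patches have the right joint distribution. The first patch in which $v$ is inner receives the top item of $v$, so the overlay is a subgraph of $g$.

Call a node *open* if it is $z$ or has level at most $j$. Only open nodes are inner in the patches. Conversely, an open node that occurs in some patch is inner in some patch: if it occurs as an exit, then it is $z$ or has level exactly $j$, and so it has been served.

Hence a search of $g$ from $z$ that expands exactly the open nodes finds the same nodes and arcs as Line 4. This search defines a $(j+1)$-patch. It contains $Q_0$, because $Q_0$ comes first in the order. ∎

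**Proof of Lemma 3.** Part (a) fails with probability at most $n2^{-J}\le N^{-c-1}$.

For (b), let $X_j(x,y)$ be the probability that $y$ is an exit of a $j$-patch at $x$. It is at most the weight of the simple paths from $x$ to $y$ whose interior nodes have levels below $j$. Exits have level at least $j$, so (P1) gives $\sum_yX_j(x,y)\le1$.

In an upgrade at $x$, imagine that each other node of level $j$ has an independent patch ready. A node served in wave $a$ is the end of a chain $x=y_0,y_1,\dots,y_a$ of distinct nodes. Each $y_b$ with $b\ge1$ has level $j$ and is an exit of the patch at $y_{b-1}$. A given chain occurs with probability
$$\prod_{b=1}^aX_j(y_{b-1},y_b). \tag{2}$$
The matrix $X_j$ depends on the levels only through $Z_j=\{v:\mathrm{lev}(v)\ge j\}$. Given $Z_j$, each of its members independently has level exactly $j$ with probability $1/2$. Averaged over the levels, wave $h$ therefore exists with probability at most $2^{-h}$. By Markov's inequality and a union bound, (b) fails with probability at most $nJ2^{-h/2}$.

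For (c), note that an admissible walk has at most $n$ legs, and thus at most $n^2$ arcs. Fix a walk with $t>Jh^22^j$ arcs. If it is $j$-admissible, one of the following events occurs.

- Some leg has more than $h2^j$ arcs. Then $h2^j$ consecutive positions hold distinct nodes of level below $j$. This has probability at most $t(1-2^{-j})^{h2^j}\le t2^{-h}$.
- For some $i<j$, there are more than $h$ $i$-legs. Then $h$ consecutive visits to $Z_i$ are to distinct nodes of level exactly $i$. Conditioning on $Z_i$ bounds the probability by $t2^{-h}$ for each $i$.

By (P1), the admissible walks with more than $Jh^22^j$ arcs have expected total weight at most $(J+1)n^42^{-h}$. So their weight is at most one for all $x$ and $j$, except with probability $(J+1)^2n^52^{-h}$. The shorter walks have total weight at most $Jh^22^j+1$, which proves (c). For large $c_1$, the three failure probabilities sum to at most $N^{-c}/2$. ∎

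**Proof of Lemma 4.** Work in rounds. In the remaining graph, follow each vertex along vertices of out-degree one. Remove it if this chain ends at a vertex of out-degree zero. Pointer jumping implements a round, and only vertices of $A$ are ever removed.

We claim that a vertex of $A$ that survives $i$ rounds starts at least $2^i$ paths. This is clear for $i=0$. If $v\in A$ survives round $i\ge1$, its chain reaches a vertex with two arcs to survivors of round $i-1$. Each arc can be continued in $2^{i-1}$ ways. The concatenations are simple, since all these vertices lie in the acyclic graph $H[A]$. Hence $\kappa+1$ rounds remove all of $A$.

The vertices removed in one round form in-trees, and their other arcs lead to vertices removed earlier. The smallest reachable labels can therefore be computed round by round, again by pointer jumping. ∎

**Proof of Lemma 5.** Give an arc length one if its tail is in $F$, and length zero otherwise. The zero-length arcs form an acyclic graph. Put
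$$I=\lceil\log_{4/3}(4|H|)\rceil,\qquad w=\lceil16ID(1+\ln|H|)\rceil.$$

*One trial.* Initially all vertices form one *piece*. Distances are always measured in the subgraph induced by the current piece. In step $i=1,\dots,I$, choose a uniform integer radius $r\in((I-i+1)w,(I-i+2)w]$ and an independent uniform ranking of the vertices. The radii decrease from step to step. Let
$$\Gamma(v)=\{u:\mathrm{dist}(v,u)\le r\ \text{ or }\ \mathrm{dist}(u,v)\le r\}.$$
The *pivot* of $v$ is the lowest-ranked vertex $x$ of $\Gamma(v)$. The *type* of $v$ records which of $\mathrm{dist}(v,x)\le r$ and $\mathrm{dist}(x,v)\le r$ hold. If both hold, $v$ *retires*, and we mark the arcs of a closed walk through $v$ and $x$. The other vertices are regrouped into pieces by pivot and type.

*Implementation.* Let $a_t(v)$ and $b_t(v)$ be the lowest ranks in the out-ball and the in-ball of radius $t$ around $v$. We obtain $a_t$ from $a_{t-1}$ by relaxing the unit-length arcs and applying Lemma 4 to the zero-length arcs. The same works for $b_t$ in the reversed graph. The values $a_r(v)$ and $b_r(v)$ determine the pivot and the type.

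Unless $a_t(v)$ is the rank of $v$ itself, let the pair $(v,t)$ point along an arc that supplies this value. These pointers form a forest, as do those for $b_t$. Pointer jumping thus marks all the required walks at once. Since $r\le\mathrm{poly}(\kappa)$, a trial meets the work and depth bounds.

*Vertices retire.* Split $\Gamma(v)$ into the vertices that satisfy only the first inequality, only the second, and both. Let these parts have sizes $p_1,p_2,p_3$. The pivot $x$ of $v$ is uniform in $\Gamma(v)$.

If $x$ is in the third part, $v$ retires. If $x$ is in the first part, a vertex $u$ stays with $v$ only if $\mathrm{dist}(u,x)\le r<\mathrm{dist}(x,u)$. For two vertices of the first part, this holds in at most one order, and it never holds for $u=x$. The second part is symmetric. So the number of pairs $(x,u)\in\Gamma(v)^2$ for which $u$ can stay with $v$ is at most
$$\tfrac12(p_1^2+p_2^2)+2p_1p_2+p_3(p_1+p_2)\le\tfrac34(p_1+p_2+p_3)^2.$$
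The next $\Gamma(v)$ lies in both the current one and the new piece. Its expected size, taken as zero after retirement, therefore shrinks by a factor $3/4$ per step. Hence $v$ retires during the trial with probability at least $3/4$.

*Short cycles stay together.* Fix a cycle of length at most $D$ inside a piece, and a vertex $v$ on it. Every $u$ on the cycle satisfies $a_{r+D}(v)\le a_r(u)\le a_{r-D}(v)$, and likewise for $b$. Thus all its vertices have the same pivot and type, unless $a_t(v)$ or $b_t(v)$ changes within $[r-D,r+D]$.

Each change is a record minimum of a random permutation, so each of the two functions changes at most $1+\ln|H|$ times in expectation. A given change affects at most $2D$ values of $r$. The cycle is therefore split in one step with probability at most $4D(1+\ln|H|)/w\le1/(4I)$. With probability at least $1/2$, all its vertices retire together with one pivot.

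*Output.* Run $O(\kappa)$ independent trials, and return the nontrivial connected components of all the marked arcs. These arcs form a union of closed walks, so each such component is a cluster. There are at most $K|H|\le K^2$ cycles, and a union bound completes the proof. ∎

**Proof of Lemma 6.** To *peel* a graph means to delete the set $A$ of Lemma 4. Let $H_0$ be $H$ after peeling. Put $D_i=3\kappa+3-2i$, and call a vertex *branching* in $H_i$ if its out-degree there is at least two. Round $i=0,\dots,\kappa+1$ proceeds as follows.

Let $F$ consist of the branching vertices of $H_i$, together with one vertex from each cycle that has no branching vertex. Such cycles meet no other cycle, and pointer jumping finds them. Apply Lemma 5 to $H_i$ with $F$ and $D_i$. In round $0$, *accept* all the clusters. In a later round, accept a cluster if at least two arcs of $H$ lead from it to $X_{i-1}$, where $X_{i-1}=V(H_{i-1})\setminus V(H_i)$. Delete the accepted clusters and peel, obtaining $H_{i+1}$.

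Assume that all calls to Lemma 5 succeed. We make three claims.

*(i) Every cycle of $H_i$ with at most $D_i$ branching vertices lies in an accepted cluster of round $i$.* The cycle lies in some cluster, which settles $i=0$. For $i\ge1$, the cycle survived round $i-1$. By induction, it had more than $D_{i-1}=D_i+2$ branching vertices in $H_{i-1}$. At least two of its vertices have thus lost an arc to $X_{i-1}$, and its cluster is accepted.

*(ii) If $H_i$ is nonempty, it has a cycle with at most $\kappa+1$ branching vertices.* Every vertex of $H_i$ has an outgoing arc. Follow uniformly random arcs from a fixed vertex until a vertex repeats, and consider the path traversed before the last arc. There are at most $K$ outcomes, so one has probability at least $1/K$. An outcome that leaves $b$ branching vertices has probability at most $2^{-b}$, so this one has $b\le\kappa$. Its last arc closes the required cycle.

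*(iii) Every $v\in X_i$ starts at least $2^i$ paths inside $X_0\cup\dots\cup X_i$.* This is clear for $i=0$, so let $i\ge1$. The vertex $v$ reaches an accepted cluster of round $i$ inside $X_i$. To see this for a peeled vertex, follow a path of $H_i$ from $v$ to a cycle, and then follow the cycle. This walk must meet an accepted cluster, and all its vertices before that point are peeled along with $v$.

The cluster has two arcs to $X_{i-1}$. For each of them, take a path inside $X_i$ from $v$ to its tail, then the arc, and then any of the $2^{i-1}$ paths given by induction. These concatenations are simple and distinct.

If $H_{\kappa+1}$ were nonempty, then (i) and (ii) would make $X_{\kappa+1}$ nonempty, since $D_{\kappa+1}=\kappa+1$. Claim (iii) would then give more than $K$ paths. So $H_{\kappa+1}$ is empty. Peeling never deletes a vertex of an intact cycle. Hence every cycle meets an accepted cluster, and we return these clusters. ∎

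**Proof of Theorem 1.** Contracting disjoint clusters and deleting loops preserves reachability. It also preserves the bound $K$. Indeed, a path of the contracted graph lifts to a path of the original graph by joining consecutive arcs inside each cluster, and distinct paths have distinct lifts. Cycles lift in the same way.

We maintain a contracted graph $H$ and a set $F$ such that $H-F$ is acyclic. Initially $F$ contains all vertices. An iteration has two steps.

First, apply Lemma 5 with $D=1$, and contract the clusters to obtain $H'$. The *mass* of a vertex of $H'$ is the number of members of $F$ that it represents. A cycle of $H'$ lifts to a cycle of $H$ that does not lie inside one cluster. That cycle has at least two vertices in $F$, so every cycle of $H'$ has mass at least two.

Second, apply Lemma 6 to $H'$. Contract its clusters, and let the resulting vertices be the new $F$. The rest of the graph is acyclic. The clusters are disjoint and each contains a cycle, so $|F|$ has at least halved.

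After $\kappa+1$ iterations $F$ is empty, and the contracted vertices are the strongly connected components. Label the components that contain a source with $0$ and the others with $1$. Lemma 4, applied to the reversed graph, then gives the reachable vertices. ∎

**Proof of Lemma 7.** Suppose that the levels are good. A $j$-admissible walk splits into legs in only one way: the legs end exactly at the positions, after the start, whose level is at least that of every later position.

Let $C_i(x,y)$ be the weight of the nonempty sequences of $i$-legs from $x$ to $y$ that end at distinct nodes. By uniqueness,
$$B_{i+1}(x)=B_i(x)+\sum_{y:\,\mathrm{lev}(y)=i}C_i(x,y)B_i(y),\qquad B_0(x)=1. \tag{3}$$
For nodes $v$ and $y$ with $\mathrm{lev}(y)=i<\mathrm{lev}(v)$, summing Equation 2 over all chains gives $M(v,y)\le C_i(v,y)$. Induction on the level now yields
$$W(v)\le B_{\mathrm{lev}(v)}(v)\le\alpha2^{\mathrm{lev}(v)}.$$
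Since $\mathbb E[2^{\mathrm{lev}(v)}\mathbf 1_{\mathrm{lev}(v)<J}]\le J$, the nodes contribute $\tilde O(n)$ to $\mathbb E[\Phi\cdot\mathbf 1_{\rm good}]$.

Now consider a request $q$. It performs upgrade $i$ exactly when its $i$-patch has at most $\tau$ nodes, because its patches only grow. Every chain in that upgrade begins with an exit $x$ of this patch. By Equations 2 and 3, the chains that begin with a given $x$ contribute to $W(q)$ at most $B_{i+1}(x)$ times the probability that the upgrade is performed with $x$ as an exit.

Let $e_i$ be the number of exits of an $i$-patch at $r_q$ if the patch has at most $\tau$ nodes, and zero otherwise. We obtain
$$W(q)\le1+\sum_{i<J}\alpha2^{i+1}\,\mathbb E[e_i\mid\text{levels}]. \tag{4}$$
As $e_i\le n$ and $2^J\le2N^{c+2}$, it follows that $\Phi=\tilde O(N^{c+4})$. This is at most $N^{c+5}$ for large $N$.

Finally, fix the live graph, and reveal each node's level only when the search for the $i$-patch discovers it. Each discovered node other than the root is an exit with probability $2^{-i}$. The exits counted by $e_i$ are among the first $\min\{|R_q|,\tau\}$ nodes discovered. Hence $\mathbb E[e_i]\le2^{-i}\,\mathbb E\min\{|R_q|,\tau\}$. Taking expectations in Equation 4 and summing over $q$ completes the proof. ∎

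**Proof of Lemma 8.** Consider an *ideal* execution in which pruning is always correct, waves are unlimited, and an empty stock supplies fresh independent patches. The real execution agrees with it until a stock runs out, an upgrade needs more than $h$ waves, or a pruning fails. For the analysis, let a stopped request continue with private fresh patches, which are not counted in $U$.

*Distribution.* Condition on the history and on the set of jobs in a pass. We claim that, before step $j$, the jobs of level at least $j$ hold independent $j$-patches. This holds for $j=0$.

Given the claim for $j$, the stocks of level $j$ are independent sequences, and they are independent of the patches held by higher jobs. Each stocked patch is handed out at most once, and who receives it depends only on patches already seen. The upgrades thus behave as if each received its own fresh patches. Lemma 2 then gives the claim for $j+1$.

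In particular, the last pass defines independent RR sets $R_q$ and answers correctly. Also, $U(y)$ is a sum of independent Bernoulli variables with mean
$$d(y)=\sum_z\pi(z)M(z,y).$$

*Stocks suffice.* Call a node *young* while $\pi(y)<L$, and *mature* afterwards. All producers below their targets grow at the same rate. So while $y$ is young, every producer of higher level has $\pi(z)\le L/\beta$, and $d(y)\le NL/\beta$. Except with this probability, nobody requests a patch from $y$ in the pass.

For mature nodes, we maintain the invariant
$$d(y)\le(1-2\eta)\pi(y). \tag{5}$$
It holds when $y$ matures, since then $d(y)\le2NL/\beta\le1$. Given Equation 5, the Chernoff bounds show that
$$|U(y)-d(y)|\le\eta\,\pi(y) \tag{6}$$
except with probability $2e^{-\eta^2L/3}\le2N^{-c_1/3}$. In that case $U(y)\le(1-\eta)\pi(y)\le\lfloor\pi(y)\rfloor$, so the stock suffices.

An update multiplies each $d(y)$ by a factor between $1$ and $1+\eta$. If $\pi(y)$ is raised, Equation 5 therefore persists. If it is not raised, Equation 6 gives $d(y)\le(1-3\eta)\pi(y)$. Equation 5 persists again, because $(1+\eta)(1-3\eta)\le1-2\eta$.

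*Stocks stay small.* If a mature node is raised, Equation 6 gives $d(y)>(1-5\eta)\pi(y)$. Since $\eta\le1/20$, the new value of $\pi(y)$ is at most $(1+8\eta)d(y)$. Demands never decrease. Writing $u$ for the row vector of targets, we thus always have
$$\pi\le u+(1+8\eta)\,\pi M.$$
Iterate this inequality, using $M^{J+1}=0$ and $(1+8\eta)^J<2$. The result is
$$\sum_z\pi(z)\le2\,u\sum_{p\ge0}M^p\mathbf 1=2\Phi.$$

*Other failures.* By Lemma 7, a pass has at most $3N^{c+5}$ jobs while this bound holds. Lemma 3(b) bounds the probability that one of their upgrades needs more than $h$ waves. By Lemma 2, (P2), and Markov's inequality, the overlays of one step have more than $K$ paths in total with probability at most $3N^{c+7}/K$. Otherwise, Theorem 1 fails with probability at most $1/K$.

For large $c_1$, a union bound over the nodes, steps, and $O(\log^3N)$ passes gives total failure probability at most $N^{-c}/2$. ∎

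**Proof of Theorem 2.** Let $\mathcal E$ be the event that the levels are good and the executions in the proof of Lemma 8 agree, with all the stated bounds on the plans. By Lemmas 3 and 8, $\Pr[\mathcal E]\ge1-N^{-c}$, and the answers are correct on $\mathcal E$.

To implement a wave, sort the pairs (job, exit), and discard duplicates and served exits. Then sort by node, and assign unused patches by prefix sums. Overlays are also built by sorting, and they are pruned by Theorem 1. There are $O(\log^3N)$ passes, each with $J$ steps of at most $h$ waves. The depth is therefore $\tilde O(1)$.

Each job draws exactly one triggering set. Patches are moved rather than copied, so each drawn set belongs to at most one overlay per step. The work of a pass is thus near-linear in $N$, the number of jobs, and the total size of the drawn sets. By normalization, the last two quantities each have conditional expectation at most $\sum_z\pi(z)$. On $\mathcal E$, every plan has $\sum_z\pi(z)\le2\Phi$, and this condition is determined before the pass starts. Lemma 7 and $\theta\le\mu$ give the work bound. ∎

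**Proof of Lemma 9.** A set of $k$ independent uniform nodes meets a given $R$ with probability
$$1-(1-|R|/n)^k\ge\tfrac12\min\{1,k|R|/n\}.$$
Such a set has expected spread at most $OPT$, so $\mathbb E\min\{1,k|R|/n\}\le2\,OPT/n$. As $\tau\ge n/k$, we also have $\min\{|R|,\tau\}\le\tau\min\{1,k|R|/n\}$. ∎

**Proof of Lemma 10.** The *gain* of a node is the number of uncovered sets that contain it. Start a phase by computing the largest gain $\Delta$, and stop if $\Delta=0$. Call a node *high* if its current gain is at least $(1-\xi)\Delta$.

While the set $C$ of high nodes is nonempty, order it at random. By binary search, find the shortest prefix whose selection leaves at most $(1-\xi)|C|$ high nodes. Select that prefix, stopping if the budget $k-k_0$ is reached. There are $O(\xi^{-1}\log(n+Y))$ phases, each with $O(\xi^{-1}\log n)$ iterations. Gains are computed by sorting, so the work and depth bounds follow.

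View the nodes as selected one at a time, and let $f$ be the current coverage. The next node is uniform among the unselected members of $C$, and more than $(1-\xi)|C|$ of these are high. Its expected gain is at least
$$(1-\xi)^2\Delta\ge(1-2\xi)(f^*-f)/k.$$
Since $k-k_0\ge(1-\xi)k$, the final coverage satisfies
$$\mathbb E[f^*-f]\le e^{-(1-2\xi)(1-\xi)}f^*\le(1/e+2\xi)f^*.$$
By Markov's inequality, $f\ge(1-1/e-3\xi)f^*$ with probability at least $\xi$. Run $O(\xi^{-1}\log n)$ copies in parallel and keep the best. ∎

**Proof of Theorem 3.** Take $c=\ell+1$. Every guess has $x\ge k$, so $\theta=O(n\xi^{-2}\log n)$. Equation 1 gives $n/k\le\tau=\tilde O(n/(\xi k))$.

One guess lies in $(OPT/2,OPT]$. For this guess, Lemma 9 gives
$$\theta\cdot\mathbb E\min\{|R|,\tau\}=\tilde O(n\varepsilon^{-3}).$$
By Theorem 2 and Markov's inequality, a suitable work limit lets each of its runs complete with probability at least $1/2$. So, except with probability $n^{-c}$, the chosen guess is at most $OPT$.

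Couple each of the $O(\log^2n)$ runs, before imposing the limits, with independent RR sets as in Theorem 2. With probability $1-O(n^{-c}\log^2n)$, every run with $x\le OPT$ satisfies both its event $\mathcal E$ and the conclusion of Lemma 1. This includes the chosen run, however it was chosen.

The $k_0$ random nodes miss a given large set with probability at most $e^{-k_0\tau/n}\le1/(\theta n^c)$. They therefore cover all large sets except with probability $n^{-c}$. If $k_0=0$, there are no large sets.

Let $S$ be the output and $S^\circ$ an optimal seed set. Lemma 10 handles the sets that are not large, so $F(S)\ge(1-1/e-3\xi)F(S^\circ)$. By Lemma 1,
$$\sigma(S)\ge(1-1/e-3\xi)(1-\xi)\,OPT-\xi\,OPT\ge(1-1/e-\varepsilon)\,OPT.$$
The total failure probability is at most $n^{-\ell}$. The limits on the runs also bound the size of the coverage instance, so the work and depth bounds hold in the worst case. ∎

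**Proof of Theorem 4.** Take $a=\lceil9/\rho^2\rceil$ copies of $H$, and add an edge from $t_i$ to $s_{i+1}$ for each $i<a$. Here $s_i$ and $t_i$ are the copies of $s$ and $t$. Let $m'$ be the number of edges, and put $q=\lceil\gamma^{-1}\ln(2m')\rceil$.

Replace each edge $(u,v)$ by $q$ new nodes, each with an in-edge from $u$ of probability $\gamma$. Join all the new nodes created for $v$ in one path of probability-one edges that ends at $v$. Each node's incoming probabilities now sum to at most $1+\gamma$. The replacement of a given edge fails to transmit with probability at most $(1-\gamma)^q\le1/(2m')$. So all the replacements transmit with probability at least $1/2$. No new reachability arises among the original nodes.

Let $Y$ be the number of nodes so far. Give each $t_i$ its own $Y$ followers, through probability-one edges. Add a separate *decoy* node with $\lceil2Y/\rho\rceil$ such followers. The decoy's spread is greater than $2Y/\rho$ and at most $4Y/\rho$.

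If $s$ does not reach $t$, no node reaches two of the $t_i$. Every node other than the decoy then has spread at most $2Y$, and the decoy is the only $\rho$-approximate solution. If $s$ reaches $t$, then $\sigma(\{s_1\})\ge aY/2>4Y/\rho^2$, and the decoy is not $\rho$-approximate. Thus a $\rho$-approximate solution is the decoy exactly when $t$ is unreachable from $s$.

The network has size $O(\gamma^{-1}|H|\log|H|)$, and it can be built by sorting and prefix sums. ∎
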